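\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{On the Expressive Power of the Narrowest ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serra, Tjandraatmadja and Ramalingam found the maximal number of linear regions of a ReLU network with one input whose hidden layers have at least three neurons \cite{STR18}. Holstermann stated an extension to layers of two neurons, according to which $L$ such layers produce at most $2^{L+1}-1$ regions \cite{Hol23}.

We show that this formula is too small by an exponential factor. The true growth rate is $\sqrt6$ per layer: the maximal number of regions is exactly $(16\cdot 6^{(L-1)/2}-1)/5$ for odd $L$, and for even $L$ this is an upper bound that is sharp within a factor $1.1$. As a consequence we find the best way to distribute $N\ge5$ neurons over layers of size at least two, provided that $N\not\equiv1\pmod 3$.

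We also determine the least width at which deep ReLU networks compute every continuous piecewise affine function $\R^{n_0}\to\R$ exactly on the whole space. It equals $2n_0$ in every dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper studies the two expressive powers of \cite{Hol23} for very narrow networks. We begin with the notation.

\begin{definition}
A \emph{network of design} $\mathbf n=(n_0,n_1,\dots,n_L,1)$ computes a function
\[
f_L\circ\ReLU\circ f_{L-1}\circ\dots\circ\ReLU\circ f_0:\R^{n_0}\to\R .
\]
Here $n_{L+1}=1$, the maps $f_i:\R^{n_i}\to\R^{n_{i+1}}$ are affine, and $\ReLU(x)=\max\{0,x\}$ acts on each coordinate. We write $\mathbf w_L=(1,2,\dots,2,1)$ for the design with one input and $L$ hidden layers of two neurons.
\end{definition}

A \emph{linear region} of a function is a maximal connected open set on which it is affine. \emph{Piecewise affine} functions are always continuous and have finitely many linear regions. On $\R$, the points between these regions are called \emph{breakpoints}.

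\begin{definition}[\cite{Hol23}, Definitions 1.6 and 1.10]
$\cR(\mathbf n)$ is the largest number of linear regions of a function computed by a network of design $\mathbf n$. $\cE(\mathbf n)$ is the largest $k$ for which this design computes all piecewise affine functions with at most $k$ linear regions.
\end{definition}

For $n_0=1$ one has $\cR(\mathbf n)\le\prod_{i=1}^L(n_i+1)$, with equality if all hidden layers have at least three neurons \cite[Theorem 7]{STR18}. For width two this only gives $\cR(\mathbf w_L)\le3^L$. The usual folding construction gives $2^L$ regions \cite{MPCB14,Tel16}, and an example with more than $2^L$ regions also appears in \cite{GB26}. The best lower bound we know of is $2^{L+1}-1$, and Theorem 1.8 of \cite{Hol23} asserts that this is the exact value. Our main result shows that it is not.

\begin{theorem}\label{thm:R}
For every $L\ge1$ we have
\[
\cR(\mathbf w_L)\le b_L:=\frac{16\cdot6^{(L-1)/2}-1}{5},
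\]
with equality if $L$ is odd. If $L$ is even, then $\cR(\mathbf w_L)\ge(6^{L/2+1}-1)/5$.
\end{theorem}

For even $L$ the two bounds differ by a factor less than $1.1$. We do not determine the exact value for even $L\ge4$. The first cases are as follows.
\[
\begin{array}{c|ccccccc}
L&1&2&3&4&5&6&7\\\hline
2^{L+1}-1&3&7&15&31&63&127&255\\
\cR(\mathbf w_L)&3&7&19&43\text{ to }46&115&259\text{ to }281&691
\end{array}
\]

The argument in \cite{Hol23} assumes that a layer of two neurons at most doubles the number of intervals of monotonicity. This holds when consecutive layers are linked through a single number. In general, however, the output of a layer is a curve in the plane, and two layers can already produce six such intervals. This gives our lower bound. The main work is to show that longer sequences of layers cannot use the plane more efficiently. We do this by following five shapes of plane curves through the network.

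The first consequence is a sharp bound on oscillation. We say that a function has \emph{$m$ sign changes} if $m$ is maximal such that it takes nonzero values of alternating sign at $m+1$ increasing points.

\begin{corollary}[Sign Changes]\label{cor:sign}
A function computed by a network of design $\mathbf w_L$ has at most $6^{L/2}$ sign changes. For even $L$ this number is attained.
\end{corollary}

The second consequence concerns the best use of a given number of neurons.

\begin{corollary}[Optimal Designs]\label{cor:design}
Consider the designs with $n_0=1$, with $N$ hidden neurons in total, and with at least two neurons in each hidden layer. Let $k\ge0$.
\begin{enumerate}
\item If $N=3k+2$, the maximum of $\cR$ is $3\cdot4^k$. It is attained only by $k$ layers of three neurons followed by one layer of two.
\item If $N=3k+6$, the maximum is $19\cdot4^k$. It is attained only by $k$ layers of three neurons followed by three layers of two.
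\item If $N=3k+10$, the maximum is at least $115\cdot4^k$ and less than $120\cdot4^k$.
\end{enumerate}
\end{corollary}

The first case agrees with Corollary 1.8.2 of \cite{Hol23}. In the other two cases the designs proposed there give $16\cdot4^k$ and $112\cdot4^k$ regions, so they are not optimal.

We turn to $\cE$ and ask which widths make it tend to infinity with the depth. On bounded domains much is known. Width $n_0+1$ is the threshold for approximating continuous functions \cite{HS17}, and width $n_0+3$ suffices to compute piecewise affine functions on the cube exactly \cite{Han19}. On a compact interval width two suffices; see for example \cite[Appendix B]{BCW26}. These constructions shift the input to make it nonnegative, which is impossible on the whole space.

On the whole line, \cite[Theorem 1.11]{Hol23} shows that width three suffices, and Section 3.1 of that paper argues that width two does not. That argument also treats the output of a layer as a single number, and its conclusion fails.

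\begin{theorem}\label{thm:E1}
For every $L\ge1$ we have $\lfloor L/2\rfloor+2\le\cE(\mathbf w_L)\le6L$.
\end{theorem}

In higher dimensions, \cite[Theorem 1.13]{Hol23} computes compactly supported functions with $k$ regions using width $2n_0+6$ and depth $O(k^{(n_0+1)^2})$. We remove the assumption on the support and find the exact threshold for the width.

\begin{theorem}\label{thm:Ed}
Let $n_0\ge1$.
\begin{enumerate}
\item Some convex piecewise affine function on $\R^{n_0}$ is not computed by any network with $n_1<2n_0$, whatever the number and sizes of the other layers.
\item If $n_0\ge2$, every piecewise affine function $\R^{n_0}\to\R$ with $k$ linear regions is computed by one hidden layer of $2n_0$ neurons followed by $O(k^{n_0+1})$ layers of $n_0+2$ neurons. The implied constant depends only on $n_0$.
\end{enumerate}
Together with Theorem \ref{thm:E1}, this shows that $\cE(n_0,w,\dots,w,1)\to\infty$ as $L\to\infty$ if and only if $w\ge2n_0$.
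\end{theorem}

The new point here is the width. The exponent $n_0+1$ comes from \cite{KMPS23}. The proof of the first part adapts the argument that an injective ReLU layer needs $2n_0$ neurons \cite{PKLDH22}.

\section{Estimates for $\cR(\mathbf n)$}

\subsection{The lower bound}

Two networks can be composed without an additional layer, since adjacent affine maps combine into one. The following standard count describes the result.

\begin{lemma}\label{lem:compose}
Let $g,f:\R\to\R$ be piecewise affine with $r$ and $r'$ linear regions and with all slopes nonzero. Suppose that $g$ has $m$ zeros, none of which is a breakpoint. Then for large $K$ the function $f\circ(Kg)$ has $r+m(r'-1)$ linear regions, and all its slopes are nonzero.
\end{lemma}

\begin{proof}
Let $y$ be a breakpoint of $f$. For large $K$ the equation $g=y/K$ has exactly $m$ solutions, and none of them is a breakpoint of $g$. At these solutions and at the breakpoints of $g$, exactly one factor in the chain rule jumps, while the other is nonzero. There are no further breakpoints.
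\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:R}]
Let $u=\ReLU(x)$ and $v=\ReLU(5-x)$, and put
\begin{equation}\label{eq:g}
g(x)=2\ReLU(u+2v-7)+\ReLU(39-5u-6v)-13 .
\end{equation}
This is a network of design $\mathbf w_2$. Its slopes from left to right are $-4,2,-1,1,-5,-3,2$, and its values at the breakpoints are
\[
\begin{array}{c|cccccc}
x&-3/2&0&3&5&7&39/5\\\hline
g(x)&-1&2&-1&1&-9&-57/5
\end{array}.
\]
So $g$ has seven linear regions and six zeros. By Lemma \ref{lem:compose}, two more layers turn a function with $r'$ regions and nonzero slopes into one with $6r'+1$ regions and nonzero slopes.

For even $L$ we start from the identity, which has one region. For odd $L$ we start from $\ReLU(x)+2\ReLU(1-x)$, which has three. Solving the recursion gives both bounds.
\end{proof}

\subsection{Paths in the plane}

A \emph{path} is a finite sequence of vertices $q_0,\dots,q_m\in\R^2$, traversed along the edges $e_i=[q_{i-1},q_i]$. Edges may overlap. An edge consisting of one point is called \emph{trivial}. In this subsection and the next, a \emph{layer} is a map $\phi=(\ReLU\circ\ell_1,\ReLU\circ\ell_2)$ with affine $\ell_1,\ell_2:\R^2\to\R$. Its \emph{lines} are the sets $\{\ell_i=0\}$.

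\begin{definition}
Let $\gamma$ be a path with $m$ edges. Feed $\gamma$ into a sequence of $k$ layers, and add up the numbers of sign changes along $\gamma$ of the inputs of all $2k$ neurons. We define $V_k(\gamma)$ as $m$ plus the largest possible value of this sum.
\end{definition}

A neuron creates new breakpoints only where its input changes sign. We may view a compact interval that contains all breakpoints of a network in its interior as an edge in the plane. Hence
\begin{equation}\label{eq:RV}
\cR(\mathbf w_L)\le V_L(e)\qquad\text{for a nontrivial edge }e.
\end{equation}

We call a layer \emph{generic} for $\gamma$ if $(\ell_1,\ell_2)$ is invertible, no vertex lies on one of its lines, no nontrivial edge is parallel to one of them, and $\gamma$ avoids their intersection. We then subdivide $\gamma$ at its crossings with the lines and apply $\phi$ to all vertices. The resulting path is denoted by $\phi\gamma$.

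\begin{lemma}\label{lem:rules}
The quantity $V_k$ has the following properties.
\begin{enumerate}
\item It is invariant under invertible affine maps and under reversal. It does not decrease when the first or last edge is prolonged.
\item It decreases by exactly $1$ under a \emph{reduction}, that is, when we delete a trivial edge or merge two consecutive edges that point in the same direction.
\item For a concatenation we have $V_k(\gamma\gamma')\le V_k(\gamma)+V_k(\gamma')$.
\item We have $V_{k+1}(\gamma)=\max_\phi V_k(\phi\gamma)$, where $\phi$ runs over the generic layers.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two statements follow from the definition. Sign changes persist under small perturbations, so the maximum in the definition is attained on an open set of coefficients. We can therefore assume that no neuron has input zero at the junction of $\gamma$ and $\gamma'$. Then the numbers of sign changes add, which gives the third statement. We can also assume that the first layer is generic. Then each sign change in that layer adds exactly one edge, which gives the fourth.
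\end{proof}

We need four shapes besides single edges.

\begin{definition}
An \emph{$m$-arc} is a path with $m$ nontrivial edges whose directions lie in an open half-plane and rotate strictly monotonically. We only use $m=3$ and $m=4$.
\end{definition}

A \emph{turning point} of an affine function along a path is an inner vertex at which it switches between increasing and decreasing. Along an arc, a generic affine function has at most one turning point. In particular, a line crosses an arc at most twice.

\begin{definition}
A \emph{loop} is a path with vertices $q_i=(x_i,y_i)$, $0\le i\le7$, such that
\begin{itemize}
\item $q_0,q_1,q_6,q_7$ lie on the $x$-axis and $0<x_6<x_1<x_0\le x_7$;
\item $q_3,q_4,q_5$ lie on the $y$-axis and $0<y_5<y_3<y_4$;
\item $x_2,y_2>0$, and $e_2,e_3,e_6$ have slopes $-s_2,-s_3,-s_6$ with $0<s_3<s_2<s_6$.
\end{itemize}
The loop is called \emph{low} if $y_5<s_3x_1$.
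\end{definition}

In a loop, $e_5e_6e_7$ is a $3$-arc, and we have $e_1\subset e_7$ and $e_4\subset e_5$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.55cm,y=0.28cm]
\draw[blue,thick] (9,0)--(6,0)--(3,9)--(0,12)--(0,14)--(0,4)--(0.8,0)--(10.5,0);
\draw[dashed] (-0.3,13.6)--(7.2,-1.4);
\foreach \p in {(9,0),(6,0),(3,9),(0,12),(0,14),(0,4),(0.8,0),(10.5,0)}
  \fill \p circle (1.5pt);
\node[below] at (9,0) {$q_0$};
\node[below] at (5.8,0) {$q_1$};
\node[right] at (3,9) {$q_2$};
\node[left] at (0,11.8) {$q_3$};
\node[above] at (0,14) {$q_4$};
\node[left] at (0,4) {$q_5$};
\node[below] at (0.8,0) {$q_6$};
\node[below] at (10.5,0) {$q_7$};
\end{tikzpicture}
\caption{The loop traced by the second layer of \eqref{eq:g}. Parts of both axes are traversed twice, so the dashed line $2x+y=13$ is crossed six times.}
\end{figure}

\begin{definition}
A \emph{folded loop} is a concatenation $\alpha\alpha'\delta\gamma$ of two $3$-arcs $\alpha,\alpha'$, a path $\delta$ with four nontrivial edges, and a low loop $\gamma$ with edges $e_1,\dots,e_7$, such that
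\begin{itemize}
\item the middle edge of $\alpha$ equals $e_6$ as a set;
\item the third edge of $\delta$ is contained in $e_2$ and the fourth in $e_1$.
\end{itemize}
\end{definition}

By \eqref{eq:RV}, the upper bound in Theorem \ref{thm:R} is the first column of the next lemma. The number $b_0>1$ is defined by the same formula as the other $b_L$.

\begin{lemma}\label{lem:main}
For every $k\ge1$ the following upper bounds hold.
\[
\begin{array}{c|ccccc}
\gamma&\text{edge}&3\text{-arc}&4\text{-arc}&\text{loop}&\text{folded loop}\\\hline
V_k(\gamma)\le&b_k&b_{k+1}&8b_{k-1}&b_{k+2}&b_{k+3}
\end{array}
\]
\end{lemma}

\subsection{The upper bound}

We prove Lemma \ref{lem:main} by induction on $k$. The five shapes have $1,3,4,7,17$ edges. A line crosses them at most $1,2,2,6,14$ times, because a loop contains one $3$-arc and a folded loop contains three. Hence $V_1$ is at most $3,7,8,19,45$, respectively. This settles $k=1$, since $b_1=3$, $b_2>7$, $b_3=19$ and $b_4>46$.

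For the rest of this subsection we assume the lemma for some $k\ge1$, and we put $S=b_k$ and $T=b_{k+1}$. From $b_{j+2}=6b_j+1$ we get
\[
8b_{k-1}=\tfrac43(T-1),\quad b_{k+2}=6S+1,\quad b_{k+3}=6T+1,\quad b_{k+4}=36S+7 .
\]
Since $S\ge3$ and $T=\sqrt6\,S+(\sqrt6-1)/5$, we have
\begin{equation}\label{eq:ST}
12S+1\le5T,\qquad 9S+3\le4T,\qquad 10T\le25S+3 .
\end{equation}
In particular, $2S+1\le T$ and $2T\le5S+1$. All comparisons between $S$ and $T$ below follow from \eqref{eq:ST}.

Fix a layer $\phi$ that is generic for the path under consideration, and write $v(\gamma)=V_k(\phi\gamma)$. The lines of $\phi$ divide the plane into four open sectors $A_0,A_1,A_2,A_{12}$, where the index lists the active neurons. For example, $A_1=\{\ell_1>0>\ell_2\}$, and $\phi$ is constant on $A_0$.

We call an edge \emph{long} if it runs between $A_1$ and $A_2$ through $A_{12}$. The image of a long edge is a $3$-arc, and an edge that contains a long edge is long. If an edge is crossed by both lines but is not long, then one of its three parts lies in $A_0$ and has trivial image. The induction hypothesis therefore gives
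\begin{equation}\label{eq:edge}
v(e)\le
\begin{cases}
S&\text{if $e$ is not crossed,}\\
2S&\text{if $e$ is crossed by exactly one line,}\\
2S+1&\text{if $e$ is not long,}\\
T&\text{in every case.}
\end{cases}
\end{equation}

We will also use the following \emph{merging rule}. If an inner vertex lies in $A_i$, $i\in\{1,2\}$, and is not a turning point of $\ell_i$, then the two image edges next to it point in the same direction. By Lemma \ref{lem:rules} we may count one of them as $1$ and prolong the other. This prolongation does not affect \eqref{eq:edge}, since it takes edges to edges and $3$-arcs to $3$-arcs.

Let $\gamma$ be a $3$-arc with vertices $p_0,\dots,p_3$. We call $\phi$ \emph{extremal} for $\gamma$ if, after possibly reversing $\gamma$ and swapping the neurons,
\[
p_0,p_3\in A_1,\qquad p_1\in A_{12},\qquad p_2\in A_2,
\]
the last edge is long, and $p_2$ is a turning point of both $\ell_1$ and $\ell_2$.

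\begin{lemma}\label{lem:arc}
Let $\gamma$ be a $3$-arc.
\begin{enumerate}
\item[(a)] If $\phi$ is extremal, then with the above labelling $\phi\gamma$ is a $4$-arc followed by a $3$-arc, or it becomes a loop when its last edge is prolonged.
\item[(b)] If $\phi$ is not extremal and some edge is long, then $v(\gamma)\le T+3S+1$.
\item[(c)] We always have $v(\gamma)\le6S+1$.
\item[(d)] Suppose that the middle edge is not crossed. If it lies in $A_{12}$, then no edge is long and $v(\gamma)\le5S+2$. Otherwise $v(\gamma)\le2T+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vertex $p_2$ is the only turning point of $\ell_1$ and of $\ell_2$. In the coordinates $(\ell_1,\ell_2)$, the three edges therefore have directions $(-1,s_2)$, $(-1,s_3)$, $(1,-s_6)$ with $s_2,s_3,s_6>0$. The middle direction is a positive combination of the other two, which are independent. So $s_2$ lies strictly between $s_3$ and $s_6$. The seven edges of $\phi\gamma$ have directions
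\[
(-1,0),\ (-1,s_2),\ (-1,s_3),\ (0,1),\ (0,-1),\ (1,-s_6),\ (1,0).
\]
If $s_2<s_3$, the first four form a $4$-arc and the last three a $3$-arc.

Otherwise $s_3<s_2<s_6$. Let $(x_i,y_i)$ be the vertices of $\phi\gamma$. Comparing the slopes of the two edges at $p_2$ gives $0<y_5<y_3<y_4$. Moreover,
\[
x_6=\frac{y_5}{s_6}<\frac{y_3}{s_2}=\frac{s_3x_2+y_2}{s_2}<x_2+\frac{y_2}{s_2}=x_1<x_0 .
\]
Prolonging the last edge achieves $x_7\ge x_0$, so we obtain a loop.

(b), (c) The path $\phi\gamma$ has at most seven edges. We claim that $\phi$ is extremal if $\phi\gamma$ has seven edges and admits no reduction. In that case each line crosses $\gamma$ twice, $\gamma$ avoids $A_0$, and every inner vertex in $A_i$, $i\in\{1,2\}$, is a turning point of $\ell_i$.

If the middle edge were not crossed, both outer edges would be long. Then $p_1$ and $p_2$ would lie in the same sector $A_i$, and $\ell_i$ would have two turning points.

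Suppose next that the middle edge is long, say $p_1\in A_1$ and $p_2\in A_2$. The only turning point of $\ell_2$ is $p_2$, so $\ell_2<0$ on the first edge. This edge avoids $A_0$ and hence is not crossed. By symmetry the last edge is not crossed either, which leaves too few crossings.

Thus the middle edge is crossed once, and one outer edge is long. We may assume that it is the last one, with $p_2\in A_2$ and $p_3\in A_1$. Then $p_1\in A_{12}$. The first line crosses the last two edges, so the first edge crosses the second line and $p_0\in A_1$. The vertex $p_2$ is a turning point of $\ell_1$ by these signs, and of $\ell_2$ because it lies in $A_2$. This proves the claim.

If $\phi$ is not extremal, $\phi\gamma$ therefore reduces to a path with $m\le6$ edges. So $v(\gamma)\le mS+7-m\le6S+1$. If some edge is long, the reduced path contains a $3$-arc, and we may replace $3S$ by $T$. If $\phi$ is extremal, then (a) gives
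\[
v(\gamma)\le\max\{\tfrac43(T-1)+T,\ 6S+1\}=6S+1 .
\]

(d) A long edge has no endpoint in $A_{12}$, so the first bound follows from \eqref{eq:edge}. In the other case the image of the middle edge is trivial, or the merging rule applies at one of its ends.
\end{proof}

The next lemma is the central step. There is one way for a layer to turn a loop into a new shape, the folded loop. We show that the loop inside this shape is low, and that low loops cannot be treated in that way.

\begin{lemma}\label{lem:loop}
Let $\gamma$ be a loop. At least one of the following holds:
\begin{enumerate}
\item[(i)] $e_6$ is not crossed, and $v(\gamma)\le6T+1$;
\item[(ii)] $e_1$ and $e_2$ are not both long, and $v(\gamma)\le12S+T+2$;
\item[(iii)] $v(\gamma)\le9S+2T+2$;
\item[(iv)] $\gamma$ is not low, and $v(\gamma)\le6T+1$.
\end{enumerate}
In particular, $v(\gamma)\le6T+1$.
\end{lemma}

\begin{proof}
By genericity, $\ell_i$ is a nonzero multiple of a function $h_i=\sigma_ix+y-\beta_i$. The increments of $h_i$ along $e_1,\dots,e_7$ have the signs of
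\begin{equation}\label{eq:signs}
-\sigma_i,\quad s_2-\sigma_i,\quad s_3-\sigma_i,\quad 1,\quad -1,\quad \sigma_i-s_6,\quad \sigma_i .
\end{equation}
Lemma \ref{lem:arc} gives $v(e_5e_6e_7)\le6S+1$. Hence (iii) holds as soon as
\begin{equation}\label{eq:cheap}
v(e_1e_2e_3e_4)\le2T+3S+1 .
\end{equation}

\emph{Case 1: $e_6$ is not crossed.} If $e_6\not\subset A_{12}$, Lemma \ref{lem:arc}(d) gives $v(\gamma)\le4T+(2T+1)$. If $e_6\subset A_{12}$, then $e_5$ and $e_7$ are not long, so neither are $e_4$ and $e_1$. In that case
\[
v(\gamma)\le2T+4(2S+1)+S\le6T+1 .
\]
Thus (i) holds.

\emph{Case 2: $e_6$ is crossed, and $e_1,e_2$ are not both long.} A line that crosses $e_1$ and $e_4$ also crosses $e_7$ and $e_5$, so it misses $e_6$. If the line $\{h_i=0\}$ crosses $e_2$ and $e_3$, then \eqref{eq:signs} gives $s_3<\sigma_i<s_2$ and $h_i(q_1),h_i(q_3)<0$. Then $h_i(q_6),h_i(q_5)<0$, and again the line misses $e_6$. Consequently each of the pairs $\{e_1,e_4\}$ and $\{e_2,e_3\}$ contains at most one edge that is crossed by both lines.

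If at most one of $e_1,\dots,e_4$ is long, we get (ii) from
\[
v(\gamma)\le T+(2S+1)+4S+(6S+1).
\]
Otherwise the long edges among these four are $\{e_1,e_3\}$, $\{e_2,e_4\}$ or $\{e_3,e_4\}$. In the first two cases, the edge between them has both endpoints in $A_1\cup A_2$ and is not crossed by both lines. So it is not crossed at all, and \eqref{eq:cheap} holds.

In the third case $e_5\supset e_4$ is long. If $\phi$ is not extremal for $e_5e_6e_7$, then Lemma \ref{lem:arc}(b) gives
\[
v(\gamma)\le(2T+4S)+(T+3S+1)\le12S+T+2,
\]
which is (ii). If $\phi$ is extremal, then $q_5$ is a turning point of both $h_i$, so $\sigma_1,\sigma_2>s_6$. Both $h_i$ are then monotone along $e_1e_2e_3$. As $e_3$ is long, $e_1$ and $e_2$ are not crossed, and \eqref{eq:cheap} holds.

\emph{Case 3: $e_6$ is crossed, and $e_1,e_2$ are long.} We may assume that $q_1\in A_2$ and $q_0,q_2\in A_1$. Since $q_1$ is a turning point of both $h_i$, \eqref{eq:signs} shows that
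\[
0<\sigma_i<s_2,\qquad h_i(q_1)<0<h_i(q_2)\qquad(i=1,2).
\]
Positive rescaling of the neurons does not change $v$, so we may take $\ell_1=h_1$ and $\ell_2=-h_2$. The edge $e_7\supset e_1$ is long, with $q_6\in A_2$ and $q_7\in A_1$.

Since $e_6$ is crossed, we have $h_i(q_5)>0$ for some $i$. This $h_i$ is positive at $q_2,q_3,q_4,q_5$. If $i=2$, the image of each of $e_3,e_4$ has at most one nontrivial edge. Then $v(e_3e_4)\le2S+2$, and \eqref{eq:cheap} holds.

We may thus assume that $\beta_1<y_5<\beta_2$. Then $q_5\in A_{12}$, and the first line misses $e_3$ and $e_4$. If the second line misses one of them, or if the merging rule applies at $q_2$, we get \eqref{eq:cheap} again. What remains is the situation
\[
q_3\in A_{12},\qquad q_4\in A_1,\qquad \sigma_1>s_3 .
\]
Here $s_3x_1<\sigma_1x_1<\beta_1<y_5$, so $\gamma$ is not low. We prove the bound in (iv).

By \eqref{eq:signs}, $q_6$ is a turning point of both $h_i$, so $\phi$ is extremal for $e_5e_6e_7$. If the image of this arc is a $4$-arc followed by a $3$-arc, then
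\[
v(\gamma)\le2T+4S+\tfrac43(T-1)+T\le6T+1 .
\]
Otherwise the image is, after prolongation, a loop $\gamma'$. We mark its data with primes and put $\psi(s)=(s-\sigma_2)/(s-\sigma_1)$. Applying $(\ell_1,\ell_2)$ to the edges $e_5,e_6,e_7$ and to the crossing points $(0,\beta_2)$ and $(\beta_1/\sigma_1,0)$ gives
\[
s_2'=1,\quad s_3'=\psi(s_6),\quad s_6'=\frac{\sigma_2}{\sigma_1},\quad
x_1'=\beta_2-\beta_1,\quad y_5'=\beta_2-\frac{\sigma_2\beta_1}{\sigma_1}.
\]
From $s_2'<s_6'$ we get $\sigma_1<\sigma_2$, so $\psi$ is strictly increasing on $(\sigma_1,\infty)$. Put $s^*=\sigma_1\beta_2/\beta_1>\sigma_1$. The inequalities $h_2(q_2)>0$ and $h_1(q_1)<0$ yield
\[
\beta_2<\sigma_2x_2+y_2<s_2x_2+y_2=s_2x_1<s_2\beta_1/\sigma_1 .
\]
Hence $s^*<s_2<s_6$, and
\[
y_5'/x_1'=\psi(s^*)<\psi(s_6)=s_3' .
\]
So $\gamma'$ is low.

Now let $\alpha$, $\alpha'$ and $\delta$ be the images of $e_1$, $e_2$ and $e_3e_4$. The long edges $e_1\subset e_7$ have the same part in $A_{12}$, so the middle edge of $\alpha$ is $e_6'$. Since $e_4\subset e_5$, the last two edges of $\delta$ lie in $e_2'$ and $e_1'$. Thus $\alpha\alpha'\delta\gamma'$ is a folded loop, and the induction hypothesis gives $v(\gamma)\le6T+1$.
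\end{proof}

Adding the bounds for the parts of a folded loop gives $12S+10T+3$, which is slightly too much in general. The overlaps between the parts provide the required saving.

\begin{lemma}\label{lem:folded}
Every folded loop $\Gamma=\alpha\alpha'\delta\gamma$ satisfies $v(\Gamma)\le36S+7$.
\end{lemma}

\begin{proof}
We always have $v(\alpha),v(\alpha')\le6S+1$ and $v(\delta)\le4T$. Since $\gamma$ is low, one of (i), (ii), (iii) in Lemma \ref{lem:loop} holds.

In case (i), the middle edge of $\alpha$ is not crossed. Lemma \ref{lem:arc}(d) gives $v(\alpha)\le\max\{5S+2,2T+1\}=5S+2$, so
\[
v(\Gamma)\le(5S+2)+(6S+1)+4T+(6T+1)=11S+10T+4 .
\]
In case (ii), one of the last two edges of $\delta$ is not long, so
\[
v(\Gamma)\le(12S+2)+(3T+2S+1)+(12S+T+2)=26S+4T+5 .
\]
In case (iii),
\[
v(\Gamma)\le(12S+2)+4T+(9S+2T+2)=21S+6T+4 .
\]
All three bounds are at most $36S+7$ because $10T\le25S+3$.
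\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main} and Theorem \ref{thm:R}]
By Lemma \ref{lem:rules}, $V_{k+1}$ is the maximum of $v$ over all generic layers. For an edge we have $v\le T=b_{k+1}$ by \eqref{eq:edge}. The image of a $4$-arc has at most eight edges, so there $v\le8b_k$. For the other three shapes, Lemmas \ref{lem:arc}, \ref{lem:loop} and \ref{lem:folded} give the bounds $b_{k+2}$, $b_{k+3}$ and $b_{k+4}$. This completes the induction, and \eqref{eq:RV} gives $\cR(\mathbf w_L)\le b_L$.
\end{proof}

\subsection{Sign changes and optimal designs}

Both corollaries use the estimate $b_L<1.31\cdot6^{L/2}$.

\begin{proof}[Proof of Corollary \ref{cor:sign}]
Suppose that $g$ alternates in sign at $x_0<\dots<x_m$ and that $f$ alternates at $y_0<\dots<y_{m'}$. For large $K$, the function $Kg$ runs through $[y_0,y_{m'}]$ on each interval $[x_{i-1},x_i]$. So $f\circ(Kg)$ has at least $mm'$ sign changes.

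If the design $\mathbf w_L$ achieves $m$ sign changes, then $\mathbf w_{tL}$ therefore achieves at least $m^t$ sign changes, and hence at least $m^t$ linear regions. Theorem \ref{thm:R} gives $m^t<1.31\cdot6^{tL/2}$ for all $t$, so $m\le6^{L/2}$. For even $L$, composing rescaled copies of \eqref{eq:g} attains this bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:design}]
In this proof we list only the hidden layers of a design. The function
\[
\tfrac92-\tfrac32\ReLU(x-1)+\ReLU(x-3)-\ReLU(5-x)
\]
is a rescaled and shifted copy of the zigzag $g_3$ in \cite{Hol23}. It has four regions, nonzero slopes and four zeros, none at a breakpoint. By Lemma \ref{lem:compose}, placing it in front of one of our examples multiplies the number of regions by four. Starting from $1$, $3$ or $5$ layers of two neurons gives the three lower bounds.

For the upper bounds, note that $\cR$ is submultiplicative under concatenation of designs. Indeed, the vector-valued output of the first part has the same breakpoints as a generic linear functional of it. On each of its regions, the second part acts as a network with one input.

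Define the \emph{efficiency} of a design with $N$ neurons as $\cR/4^{N/3}$. It is also submultiplicative. Cut the design after each layer of size at least three. This produces blocks, each consisting of $j\ge0$ layers of size two and one layer of size $n\ge3$, followed by a possibly empty tail of layers of size two.

By Theorem \ref{thm:R} and Corollary \ref{cor:sign}, a block satisfies
\[
\cR\le\lfloor b_j\rfloor+n\lfloor6^{j/2}\rfloor .
\]
For $n=3$ and $j=0,1,2,3$ this bound is $4,9,25,61$. The corresponding efficiencies are at most $1$, $0.9$, $0.985$ and $0.96$. For $n=3$ and $j\ge4$ the efficiency is at most
\[
\frac{4.31}{4}\Bigl(\frac{\sqrt6}{4^{2/3}}\Bigr)^j<0.97 .
\]
Increasing $n$ by one multiplies the bound on the efficiency by at most $\frac43\cdot4^{-1/3}<0.85$. Hence every block other than $(3)$ has efficiency at most $0.985$.

The tails $(2)$ and $(2,2,2)$ have efficiencies $3/4^{2/3}=1.190\ldots$ and $19/16=1.1875$. Every other tail has efficiency below $1.17$. For lengths $0$ and $2$ the values are $1$ and $7/4^{4/3}$, and for length $j\ge4$ we have the bound $1.31(\sqrt6/4^{2/3})^j$.

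So every design other than $(3,\dots,3,2)$ and $(3,\dots,3,2,2,2)$ has efficiency below $1.174$. This proves the first two statements. The third follows from $1.174\cdot4^{10/3}<120$.
\end{proof}

\section{Estimates for $\cE(\mathbf n)$}

Since $t=\ReLU(t)-\ReLU(-t)$, a network of width at least two can always be made deeper without changing the function it computes.

\subsection{$1$-dimensional input}

We first show that two narrow layers compute every function with three regions.

\begin{lemma}\label{lem:three}
The design $\mathbf w_2$ computes every piecewise affine $h:\R\to\R$ with at most three linear regions.
\end{lemma}

\begin{proof}
Choose $x_1<x_2$ such that $h$ is affine on the three intervals they determine, and let $a_1,a_2,a_3$ be its slopes. Let $p$ agree with $h$ on $(-\infty,x_2]$ and continue with slope $a_2$. The first layer computes $\ReLU(x-x_1)$ and $\ReLU(x_1-x)$. Both $x$ and $p(x)$ are affine functions of its output.

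If $a_1a_2\le0$, then $\varepsilon(p-p(x_1))\ge0$ for some $\varepsilon\in\{1,-1\}$, and
\[
h(x)=p(x_1)+\varepsilon\ReLU\bigl(\varepsilon(p(x)-p(x_1))\bigr)+(a_3-a_2)\ReLU(x-x_2).
\]
If $a_1a_2>0$, we may assume that $p$ is increasing, by passing to $-h$. Then
\[
h(x)=p(x_2)-\ReLU\bigl(p(x_2)-p(x)\bigr)+a_3\ReLU(x-x_2).\qedhere
\]
\end{proof}

The next factorisation is due to Holstermann \cite[proof of Theorem 1.11]{Hol23}. We include a short proof.

\begin{lemma}\label{lem:factor}
A piecewise affine $f:\R\to\R$ with $k\ge3$ linear regions is a composition of at most $k-2$ functions with at most three regions each.
\end{lemma}

\begin{proof}
For $k\ge4$ it suffices to write $f=g\circ h$, where $h$ has at most three regions and $g$ has fewer than $k$.

If $f$ is constant on some region, let $h$ have slope $0$ there and slope $1$ elsewhere. This determines $g$ on the image of $h$, and we extend it affinely if necessary. If the slopes $a,a'$ at some breakpoint have the same sign, let $h$ have only this breakpoint and slopes $|a|,|a'|$. Then $g=f\circ h^{-1}$ has one breakpoint fewer.

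Otherwise the slopes alternate in sign. Choose a bounded region $J$ for which the interval $f(J)$ is shortest, and let $I$ be the closure of the union of $J$ and its two neighbours. Let $h$ have three regions and agree with $f$ on $I$. The image of each neighbour contains $f(J)$. Hence $h$ maps the components of $\R\setminus I$ affinely onto those of $\R\setminus h(I)$. Let $g$ be the identity on $h(I)$ and $f\circ h^{-1}$ elsewhere. Then $g$ is continuous and has at most $k-2$ regions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:E1}]
One layer computes all functions with at most two regions. By Lemmas \ref{lem:three} and \ref{lem:factor}, $2(k-2)$ layers suffice for $k\ge3$ regions. This gives the lower bound.

Functions with at most $k$ regions take arbitrary values at $k+1$ given points. The values of a network at these points are a locally Lipschitz function of its $6L+1$ coefficients. Such a function can be onto $\R^{k+1}$ only if $k\le6L$.
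\end{proof}

\subsection{$n_0$-dimensional input}

We write $d=n_0$ and use the following representation.

\begin{theorem}[\cite{KMPS23}]\label{thm:arity}
Every piecewise affine $f:\R^d\to\R$ is a linear combination of maxima of at most $d+1$ affine functions, each of which agrees with $f$ on some nonempty open set.
\end{theorem}

Our construction uses the wide first layer to compute $\|x\|_1$. A multiple of this norm then replaces the constant shift that is used on bounded domains, and the neuron that carries it also stores the intermediate result.

\begin{proof}[Proof of Theorem \ref{thm:Ed}]
\emph{Part 1.} Let $K=(d-1)\binom{2d-1}{d-1}+1$. Choose unit vectors $v_1,\dots,v_K$ such that any $d$ of them are linearly independent, and put
\[
f(x)=\max_{j\le K}|v_j\cdot x|.
\]
Suppose that a network with $n_1<2d$ computes $f$. After adding zero neurons, its first layer has weight vectors $w_1,\dots,w_{2d-1}$.

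Fix $j$, and choose $z$ close to $v_j$ and not orthogonal to any nonzero $w_i$. For $t>0$ the gradient of $f$ at $\pm tz$ is $\pm v_j$. For large $t$, every neuron with $w_i\ne0$ has positive input at one of these two points and negative input at the other. So at one of the points at most $d-1$ such neurons are active. Near that point, $f$ is constant in all directions orthogonal to their weight vectors. Thus $v_j$ lies in the span of $d-1$ of the $w_i$.

There are at most $\binom{2d-1}{d-1}$ such spans, and each contains at most $d-1$ of the $v_j$. This contradicts the choice of $K$.

\emph{Part 2.} By Theorem \ref{thm:arity}, after collecting equal terms, we have $f=\sum_{j=1}^Jc_jm_j$ with $J=O(k^{d+1})$. Each $m_j$ is a maximum of at most $d+1$ affine functions. Choose $M$ so large that
\[
z_j(x):=M(1+\|x\|_1)+\sum_{i\le j}c_im_i(x)\ \ge\ \|x\|_\infty
\]
for all $x\in\R^d$ and $0\le j\le J$. Call a quantity \emph{available} if it is an affine function of the output of the current layer. The first layer consists of the $2d$ neurons $\ReLU(\pm x_i)$, which make $x$ and $z_0$ available.

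Suppose that $x$ and $z_{j-1}$ are available. In each of the next layers we use $d+1$ neurons with the nonnegative inputs
\[
z_{j-1},\quad z_{j-1}+x_1,\quad\dots,\quad z_{j-1}+x_d .
\]
They keep $x$ and $z_{j-1}$ available. As in \cite{Han19}, one more neuron updates a running maximum $a$ with an affine function $\ell$ through
\[
\max\{a,\ell(x)\}=\ell(x)+\ReLU(a-\ell(x)).
\]
After at most $d$ layers $m_j$ is available, and hence so is $z_j$.

At the end, $t=z_J-M+M\sum_ix_i$ is available. Since $|x_i|=2\ReLU(x_i)-x_i$, one last layer of $d+2$ neurons gives
\[
f(x)=\ReLU(t)-\ReLU(-t)-2M\sum_{i=1}^d\ReLU(x_i).
\]
The depth is at most $dJ+2$.

Finally, $d+2\le2d$ for $d\ge2$. So Part 2 and Theorem \ref{thm:E1} show that $\cE(d,w,\dots,w,1)\to\infty$ whenever $w\ge2d$. For $w<2d$, the function in Part 1 has $2K$ linear regions, so $\cE<2K$ at every depth.
\end{proof}

\begin{thebibliography}{MPCB14}

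\bibitem[BCW26]{BCW26} O.~Bournez, J.~Cohen and A.~Wurm. \emph{Iterated Narrow Networks: Turing Completeness at Width 4 on Convex Input Spaces and the Complexity of Verification}. 2026. arXiv:2611.02840.

\bibitem[GB26]{GB26} B.~B.~Gaines and J.~Bi. \emph{Characterizing the Discrete Geometry of ReLU Networks}. 2026. arXiv:2606.07728.

\bibitem[Han19]{Han19} B.~Hanin. \emph{Universal Function Approximation by Deep Neural Nets with Bounded Width and ReLU Activations}. Mathematics 7.10 (2019). arXiv:1708.02691.

\bibitem[Hol23]{Hol23} J.~Holstermann. \emph{On the Expressive Power of Neural Networks}. 2023. arXiv:2306.00145.

\bibitem[HS17]{HS17} B.~Hanin and M.~Sellke. \emph{Approximating Continuous Functions by ReLU Nets of Minimal Width}. 2017. arXiv:1710.11278.

\bibitem[KMPS23]{KMPS23} C.~Koutschan, B.~Moser, A.~Ponomarchuk and J.~Schicho. \emph{Representing Piecewise Linear Functions by Functions with Small Arity}. Applicable Algebra in Engineering, Communication and Computing (2023). doi:10.1007/s00200-023-00627-1.

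\bibitem[MPCB14]{MPCB14} G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio. \emph{On the Number of Linear Regions of Deep Neural Networks}. Advances in Neural Information Processing Systems 27 (2014).

\bibitem[Put+22]{PKLDH22} M.~Puthawala, K.~Kothari, M.~Lassas, I.~Dokmani\'c and M.~de~Hoop. \emph{Globally Injective ReLU Networks}. Journal of Machine Learning Research 23 (2022).

\bibitem[STR18]{STR18} T.~Serra, C.~Tjandraatmadja and S.~Ramalingam. \emph{Bounding and Counting Linear Regions of Deep Neural Networks}. International Conference on Machine Learning (2018). arXiv:1711.02114.

\bibitem[Tel16]{Tel16} M.~Telgarsky. \emph{Benefits of Depth in Neural Networks}. Conference on Learning Theory (2016).

\end{thebibliography}
\end{document}
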